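\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\erk}{erk}
\DeclareMathOperator{\diag}{diag}

\title{Random quantum correlations generically have an exact two-qubit realization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

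\begin{abstract}
Some $n\times n$ quantum correlation matrices require local dimension $2^{\Omega(\sqrt n)}$. We study how much entanglement a typical one needs when shared randomness is free. As $n\to\infty$, the matrices which can be produced \emph{exactly} from a single EPR pair fill a fraction $1-o(1)$ of the volume of the quantum set, while the classical ones fill a fraction $o(1)$. With high probability, one pair also produces exactly the border point in a Gaussian direction. More generally, consider the border point in a bi-orthogonally invariant direction whose largest singular value is comparable to the mean one. With high probability, $k\geq1$ pairs suffice if an effective rank is at least $\alpha n$ with $\alpha>2/(2k+1)$, and local dimension below $2^{k+1}$ does not suffice if the rank is at most $\alpha n$ with $\alpha<2/(2k+1)$. For a random partial isometry of rank $m$ the two bounds meet: if $n/m$ has a finite limit which is not a half-integer, the optimal number of pairs is the integer nearest to that limit.
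\end{abstract}

\maketitle

\section{Introduction}

The violation of a Bell inequality shows that two observers share entanglement, and suitable inequalities also show that they share a lot of it \cite{Bru,BBT}. With $n$ binary measurements per observer, some correlations need of order $\sqrt n$ EPR pairs \cite{Tsi,Slo}. These examples are highly structured, and they say little about the bulk of the quantum set.

Random quantum correlations were studied in \cite{GJPV}, and then by Gonz\'alez-Guill\'en, Lancien, Palazuelos and Villanueva \cite{GLPV}. The latter proved that, in a random bi-orthogonally invariant direction with flat enough spectrum, the border of the quantum set lies outside the classical set. A generic correlation thus needs some entanglement, and here we ask how much. Relative volumes of sets of correlations have been studied in \cite{Cab,DBAC,LVL}, largely for few measurements. Without shared randomness, systems of fixed dimension reach only a null set once $n$ is large \cite{dV}. We therefore allow shared randomness, as one does in the definition of the classical set.

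Precisely, let $\cQ_D$ be the convex hull of the $n\times n$ matrices
\begin{equation}\label{eq:strategy}
\tau_{ij}=\langle\psi|A_i\otimes B_j|\psi\rangle,
\end{equation}
where $\psi\in\C^D\otimes\C^D$ is a unit vector and $A_i,B_j$ are Hermitian with $A_i^2=B_j^2=1$. By convexity, mixed states and non-projective binary measurements give nothing more. The classical set is $\cC=\cQ_1$ and the quantum set is $\cQ=\bigcup_D\cQ_D$. The latter is the unit ball of the norm $\gamma_2$ recalled below. Let $\cE_k\subset\cQ_{2^k}$ be the convex hull of the matrices \eqref{eq:strategy} in which $\psi$ consists of $k$ EPR pairs.

\subsection{Summary of the main results}

Our first result concerns the uniform distribution on the quantum set.

\begin{theorem}\label{th:volume}
As $n\to\infty$,
\[ \frac{\vol(\cE_1)}{\vol(\cQ)}\longrightarrow1\qquad\text{and}\qquad\frac{\vol(\cC)}{\vol(\cQ)}\longrightarrow0. \]
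\end{theorem}

The other results concern the model of \cite{GLPV}. ``With high probability'' means with probability tending to $1$ as $n\to\infty$. A random matrix $T\neq0$ is \emph{bi-orthogonally invariant} if its law is invariant under left and right multiplication by orthogonal matrices. Denoting its singular values by $\sigma_i$, we call it \emph{flat} if, for some constant $r$, $\max_i\sigma_i\leq\frac rn\sum_i\sigma_i$ with high probability. Its \emph{effective rank} is
\[ \erk(T)=\Big(\sum_i\sqrt{\sigma_i}\Big)^2\Big/\sum_i\sigma_i. \]
This is at most the rank, with equality when the non-zero singular values coincide.

\begin{theorem}\label{th:upper}
Let $k\geq1$ and $\alpha>2/(2k+1)$. Let $T$ be bi-orthogonally invariant and flat, with $\erk(T)\geq\alpha n$ with high probability. Then $T/\gamma_2(T)\in\cE_k$ with high probability. In particular, this holds with $k=1$ if $T$ has independent standard Gaussian entries.
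\end{theorem}

\begin{theorem}\label{th:lower}
Let $k\geq0$ and $0<\alpha<2/(2k+1)$. There is $c>0$ with the following property. Let $T$ be bi-orthogonally invariant and flat, of rank at most $\alpha n$. Then, with high probability, $T/\gamma_2(T)\notin(1+c)\cQ_D$ for all $D<2^{k+1}$.
\end{theorem}

\begin{corollary}\label{cor:stairs}
Let $T=UV^\top$, where $U,V$ are independent uniformly distributed $n\times m$ isometries, and assume that $n/m\to r$ with $|r-k|<1/2$ for an integer $k$. Then, with high probability, $T/\gamma_2(T)$ belongs to $\cE_k$ and to no $\cQ_D$ with $D<2^k$.
\end{corollary}

The case $k=0$ of Theorem \ref{th:lower} is the main result of \cite{GLPV}, where the constant is explicit.

The main difficulty lies in exactness. Shrinking a body in $\R^{n^2}$ by a factor $1-\epsilon$ multiplies its volume by $(1-\epsilon)^{n^2}$, so an asymptotic equivalence of norms would not give Theorem \ref{th:volume}. Likewise, every strategy used in a decomposition of a border point must exactly maximize a Bell functional. A theorem of Idel and Wolf \cite{IW} implies that one EPR pair maximizes any Bell functional given by an orthogonal matrix. We need such maximizers to be numerous enough for their convex hull to contain a prescribed point.

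We argue by duality. Given a functional which supposedly separates our point from $\cE_k$, we construct a martingale ending near a strategy on the wrong side of it. We then move to an exact strategy, at a small cost in a norm adapted to the functional. Martingales with tangent increments come from spin glass optimization \cite{Sub,Mon}, and were used in \cite{MZ2} to find non-Gaussian projections of a random point cloud. The use of asymptotic freeness uniformly over diagonal matrices appears in \cite{JSS}, and averaging a second order optimality condition is an idea of \cite{MMMO}. The lower bound uses a Bell functional whose quantum value is given by its largest singular value, as in \cite{EKB,GLPV}. It combines a dimension count, akin to the information dimension bound of \cite{MZ1}, with a lemma on manifolds of observables.

\subsection{Correlation matrices and Gram matrices}

We write $\|X\|$, $\|X\|_2$ and $\|X\|_1$ for the operator, Hilbert--Schmidt and trace norms, $\langle X,Y\rangle=\Tr(XY^\top)$, and $\tr$ for the normalized trace. Scalars stand for multiples of the identity, and vectors are identified with diagonal matrices when convenient. The constants $c,C,K$ never depend on $n$ and may change from line to line.

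The norm $\gamma_2(T)$ is the infimum, over factorizations $T=XY$, of the largest Euclidean norm of a row of $X$ times that of a column of $Y$. By \cite[Proposition 2.2 and Theorem 2.4]{GLPV}, one always has $\gamma_2(T)\geq\|T\|_1/n$, and for flat bi-orthogonally invariant $T$, with high probability,
\begin{equation}\label{eq:glpv}
\gamma_2(T)=(1+o(1))\|T\|_1/n.
\end{equation}
An invariant $T$ has the law of $U\Sigma V^\top$, where $\Sigma$ is the diagonal matrix of its ordered singular values, $U,V$ are Haar distributed in $O(n)$, and the three are independent.

Put $N=2n$. An element $z\in\R^N\otimes\R^d$ is viewed as an $N\times d$ matrix with rows $z_i\in\R^d$. We set $\hat z_i=z_i/|z_i|$, with a fixed unit vector if $z_i=0$. There are $2k+1$ anticommuting Hermitian unitaries on $\C^{2^k}$, so Tsirelson's construction \cite{Tsi} gives
\begin{equation}\label{eq:tsi}
(\langle z_i,z_{n+j}\rangle)_{i,j\leq n}\in\cE_k\quad\text{for all unit vectors }z_1,\dots,z_N\in\R^{2k+1}.
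\end{equation}
To prove that $\tau\in\cE_k$, it is thus enough to find an $N\times N$ matrix with upper right block $\tau$ which is a convex combination of such Gram matrices $zz^\top$.

\subsection{Two tools on the orthogonal group}

The first tool is due to Gromov and Milman \cite{GM}.

\begin{lemma}\label{lem:conc}
On each connected component of $O(n)\times O(n)$, a function which is $1$-Lipschitz for $\|\cdot\|_2$ deviates by more than $t$ from its mean, or from its median, with probability at most $Ce^{-cnt^2}$.
\end{lemma}

Let $\mathcal M_n$ be the reduced free product of $(M_n(\C),\tr)$ with the $C^*$-algebra generated by two free Haar unitaries $u_1,u_2$.

\begin{lemma}\label{lem:strong}
Let $U,V$ be independent and Haar distributed in $O(n)$, and let $Y$ be a tuple of deterministic $n\times n$ matrices of bounded norm. For every non-commutative $*$-polynomial $Q$ with matrix coefficients and every $\epsilon>0$, with high probability $\|Q(U,V,Y)\|\leq\|Q(u_1,u_2,Y)\|+\epsilon$.
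\end{lemma}

\begin{proof}
Fan, Sun and Wang \cite[Section 4.2]{FSW} prove the following. Take a self-adjoint polynomial in independent GOE matrices and bounded deterministic matrices. Almost surely, in large dimension, its spectrum is within $\epsilon$ of the spectrum obtained by replacing the GOE matrices by free semicircular elements, free from the deterministic matrices. We transfer this by the coupling of \cite{CM}.

If $X$ is a $2n\times2n$ GOE matrix, then $\Xi=X_{12}-X_{21}$ is an antisymmetric Gaussian matrix. The free counterpart of $i\Xi$ is an $M_n$-valued semicircular element with covariance $y\mapsto\tr y$, that is, a semicircular element free from $M_n$. Both $\Xi$ and a Haar element $U$ of $SO(n)$ are invariant in law under orthogonal conjugation, so we may couple them to have the same invariant planes, in the same order. Their ordered eigenvalues and eigenangles converge uniformly to the quantiles of the semicircle law and of the uniform law on $[-\pi,\pi]$. Hence $\|U-e^{-i\phi(i\Xi)}\|\to0$ in probability, where $\phi$ is the continuous non-decreasing map sending the first law to the second.

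Polynomial approximation now gives the lemma for $SO(n)$ and scalar coefficients. The other component of $O(n)$ is obtained by multiplying by a fixed reflection, which does not change the free model. Finally, the scalar inequalities define a $*$-homomorphism between the algebras generated in ultraproducts. It is completely contractive, which gives the case of matrix coefficients.
\end{proof}

\section{Optimal Gram matrix of a random bi-orthogonally invariant matrix}

In this section we isolate three deterministic properties of a typical $T$, and use them to describe an optimal factorization for $\gamma_2(T)$.

\subsection{Regular sequences}

For $T$ with singular value matrix $\Sigma$, put
\[ H=\begin{pmatrix}0&T\\T^\top&0\end{pmatrix},\qquad \mathbf h=\begin{pmatrix}0&u_1\Sigma u_2^*\\u_2\Sigma u_1^*&0\end{pmatrix}\in M_2(\mathcal M_n). \]
A sequence of $n\times n$ matrices $T$, indexed by an infinite set of integers $n$, is \emph{regular} if the following hold.
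\begin{itemize}
\item[(R1)] $\|T\|_1=n$ and $\|T\|$ is bounded.
\item[(R2)] For every continuous $f$, the entries of $f(H)-\tr f(H)$ tend to $0$ uniformly.
\item[(R3)] For every non-commutative polynomial $Q$ with matrix coefficients and every $\epsilon>0$, there is $K$ such that the following holds for large $n$. For all tuples $\Lambda$ of real diagonal contractions, $Q(H,\Lambda)$ is within Hilbert--Schmidt distance $K$ of a matrix of norm at most $\|Q(\mathbf h,\Lambda)\|+\epsilon$.
\end{itemize}

\begin{lemma}\label{lem:regular}
Let $T=U\Sigma V^\top$, with $\Sigma$ deterministic, $\Tr\Sigma=n$ and $\|\Sigma\|\leq r$. The following hold for large $n$, uniformly in $\Sigma$.
\begin{itemize}
\item[(a)] For continuous $f$, each entry of $f(H)-\tr f(H)$ exceeds $t$ in absolute value with probability at most $Ce^{-cnt^2}$.
\item[(b)] Given $Q$, $\epsilon$ and $L$, there is $K$ such that the property in \textup{(R3)} fails with probability at most $e^{-Ln}$.
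\end{itemize}
In particular, a sequence of such matrices is almost surely regular.
\end{lemma}

\begin{proof}
The entries in (a) are Lipschitz functions of $(U,V)$, with mean zero on each component, so Lemma \ref{lem:conc} applies.

For (b), first fix $\Lambda$. The Hilbert--Schmidt distance from $Q(H,\Lambda)$ to the operator norm ball of radius $\|Q(\mathbf h,\Lambda)\|+\epsilon/2$ is a Lipschitz function of $(U,V)$. By Lemma \ref{lem:strong}, its median on each component is zero for large $n$. This is uniform in $\Sigma$ and $\Lambda$, because that lemma allows arbitrary bounded sequences. So the distance exceeds $K$ with probability at most $Ce^{-cK^2n}$. Take a union bound over a fine operator norm net of tuples $\Lambda$, of cardinality $e^{Cn}$, and choose $K$ large.

The last claim follows from the Borel--Cantelli lemma, as countably many $f,Q,\epsilon$ suffice.
\end{proof}

\subsection{Alternating words}

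Consider a family of matrices $X$ depending on $n$, and possibly on other parameters. Let $\|X\|_e$ be the infimum of those $t$ for which there is $K$ such that, for all large $n$ and all values of the parameters,
\[ X=X'+X'',\qquad\|X'\|\leq t,\qquad\|X''\|_2\leq K. \]
On bounded families this is a submultiplicative seminorm. We write $X\approx Y$ if $\|X-Y\|_e=0$. Bounded families of bounded rank are $\approx0$. The relation $\approx$ is preserved by averaging over parameters.

Fix $d$ and consider operators on $\R^N\otimes\R^d$, letting $N\times N$ matrices act on the first factor. We write $\Delta(X)$ for the block diagonal part of $X$, with $N$ blocks of size $d$, and $\tr_d$ for the normalized partial trace over $\R^d$. Both preserve $\approx$. The \emph{halves} of the index set are $\{1,\dots,n\}$ and $\{n+1,\dots,N\}$. For block diagonal $b=(b_i)$, let $\av(b)$ be obtained by replacing each block by the mean of the blocks in its half.

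A \emph{diagonal letter} is a bounded family of real block diagonal matrices $b$ with $\av(b)=0$. A \emph{spectral letter} is a matrix $f(H)-\tr f(H)$, with $f$ a fixed real continuous function. A \emph{word} is a product in which the two kinds of letters alternate. A bounded family of random block diagonal matrices $b$ is \emph{diffuse} if
\[ \sup_{\psi\in[-1,1]^N}\E\Big\|\frac1N\sum_i\psi_ib_i\Big\|\longrightarrow0, \]
uniformly in any parameters. Here $T$ is deterministic and the randomness is auxiliary.

\begin{lemma}\label{lem:words}
For a regular sequence, the following hold.
\begin{itemize}
\item[(a)] Let $a$ be a spectral letter and $b$ a symmetric diagonal letter, of norms at most $M$, with $\|\av(b^2)\|\tr(a^2)\leq\theta^2$. Then $\|(ba)^l\|_e\leq2lM^2\theta^{l-1}$.
\item[(b)] If $W$ is a word with random diagonal letters, and at least two of its factors are diffuse, then $\E W\approx0$.
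\item[(c)] If a word $W$ contains a spectral letter, then $\Delta(W)\approx0$.
\end{itemize}
\end{lemma}

\begin{proof}
We first work in the free model, using the decomposition behind the Haagerup type inequalities of \cite{RX}. Put $\mathbf u=\diag(u_1,u_2)$. Spectral letters belong to the algebra of elements $x=\mathbf uy\mathbf u^*$, with $y\in M_2\otimes M_n\otimes M_d$. For these, let $\av(x)\in\C^2\otimes M_d$ consist of the normalized traces over $M_n$ of $y_{11}$ and $y_{22}$. It vanishes on spectral letters.

Let $e$ be the projection of $L^2(\mathcal M_n)$ onto the span of the reduced words which begin with a traceless element of $M_n$. Freeness gives
\begin{equation}\label{eq:compress}
pxp=\av(x)p,
\end{equation}
with $p=e$ for $x$ in the above algebra, and $p=1-e$ for $x$ block diagonal. In a word $x_1\cdots x_l$, let $p_j$ be the projection attached to $x_j$, and insert $1=p_j+p_{j+1}$ between $x_j$ and $x_{j+1}$. Since $p_jx_jp_j=0$,
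\begin{equation}\label{eq:haagerup}
x_1\cdots x_l=\sum_{j=1}^l(x_1p_1)\cdots(x_{j-1}p_{j-1})\,x_j\,(p_{j+1}x_{j+1})\cdots(p_lx_l).
\end{equation}
Also $\|x_jp_j\|^2=\|\av(x_j^*x_j)\|$ by \eqref{eq:compress}. This gives the bound of (a) in the free model. Property (R3) and polynomial approximation transfer it to $\|\cdot\|_e$.

For (b), take independent copies $W^1,\dots,W^q$ of $W$. In the $j$th term of \eqref{eq:haagerup}, some diffuse factor has a position $i\neq j$. Up to taking adjoints, $i<j$. Put $L_s=(x_1^sp_1)\cdots(x_i^sp_i)$. Repeated use of \eqref{eq:compress} gives
\[ L_s^*L_t=m_ip_i,\qquad\text{where }m_0=1\text{ and }m_h=\av\big((x_h^s)^*m_{h-1}x_h^t\big). \]
If $s\neq t$, the mean over a half of the product of an entry of the blocks of $x_i^s$ with an entry of the blocks of $x_i^t$ tends to $0$ in probability, by independence and diffuseness. Hence so does $m_i$. Expanding $X^*X$, where $X$ is the mean of the $q$ copies of the $j$th term, we get $\|X\|^2\leq C/q$ with high probability. So $q^{-1}\sum_sW^s$ has free norm at most $C/\sqrt q$ with high probability, with $C$ independent of $q$. Applying (R3) and taking expectations gives $\|\E W\|_e\leq C/\sqrt q$ for every $q$.

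For (c), write $\Delta(W)=\E(\varepsilon W\varepsilon)$, where $\varepsilon$ is diagonal with $N$ independent random signs. Absorb $\varepsilon$ into the end letters when these are diagonal. The two end factors are then diffuse, and centering them costs $o(1)$ in expected norm. So (b) applies.
\end{proof}

\subsection{The optimal factorization}

In this subsection $d=1$. The matrix $|H|+H$ is positive and has upper right block $T$, but its diagonal is only nearly constant. A diagonal scaling repairs this.

\begin{proposition}\label{prop:gram}
For a regular sequence and large $n$, there is a positive semidefinite $N\times N$ matrix $\Gamma$, with unit diagonal and upper right block $T/\gamma_2(T)$, such that $\|\Gamma-|H|-H\|\to0$. There are weights $p_i=1+o(1)$, uniformly in $i$, with
\begin{equation}\label{eq:balance}
\sum_{i\leq n}p_i=\sum_{i>n}p_i\qquad\text{and}\qquad\sum_{i\leq n}p_iz_i^2=\sum_{i>n}p_iz_i^2\quad\text{for all $z$ in the range of }\Gamma.
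\end{equation}
Moreover $\gamma_2(T)\leq1+C\|g\|_2^2/n$, where $g=\Delta(|H|)-1$ and $C$ depends only on $\limsup\|T\|$.
\end{proposition}

\begin{proof}
For diagonal $x$, put $S=e^xHe^x$ and $F(x)=e^{-2x}\Delta(|S|)$. The rank of $S$ is constant, so $F$ is smooth. We have $F(0)=1+g$ with $\av(g)=0$, and $\|g\|_\infty\to0$ by (R2).

When $x$ moves in the direction $v$, the derivative of $S$ is $vS+Sv$. In an eigenbasis of $S$, the derivative of $|S|$ is thus the entrywise product of $v$ with $(\lambda+\mu)^2/(|\lambda|+|\mu|)$, where $\lambda,\mu$ run over the eigenvalues and $0/0=0$. With $f_t(\lambda)=\lambda_+e^{-t\lambda_+}$, this kernel equals
\[ |\lambda|+|\mu|-4\int_0^\infty\big(f_t(\lambda)f_t(-\mu)+f_t(-\lambda)f_t(\mu)\big)\,dt. \]
Therefore
\[ F'(x)v=-8e^{-2x}\int_0^\infty\Delta\big(f_t(S)\,v\,f_t(-S)\big)\,dt. \]
Since $\|f_t(\pm S)\|\leq\min(\|S\|,1/t)$, we get $F'(x)\to F'(0)$ as $\|x\|_\infty\to0$, uniformly in $n$, as operators on $\ell_\infty^N$ and on $\ell_2^N$.

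Split $f_t(\pm H)$ into its trace and a spectral letter $a_t^\pm$. By (R2), as operators on $\ell^N_\infty$,
\[ F'(0)=-c_n+\Phi+o(1),\qquad c_n=8\int_0^\infty(\tr f_t(H))^2dt,\qquad\Phi v=-8\int_0^\infty\Delta(a_t^+va_t^-)\,dt. \]
By (R1), $c_n\geq c>0$. Let $\Pi=1-\av$, and let $v=\Pi v$ with $\|v\|_\infty\leq1$. Lemma \ref{lem:words}(c), applied to Riemann sums, gives $\Pi\Phi v\approx0$. On the other hand, (R2) and the Cauchy--Schwarz inequality show that the norm of $\Phi:\ell_2^N\to\ell_\infty^N$ tends to $0$. Hence $(\Pi\Phi)^2\to0$ on the range of $\Pi$, for the $\ell_\infty$ norm. On this range, $\Pi F'(0)$ thus has an inverse which is bounded in $\ell_\infty$. Being symmetric, the inverse is also bounded in $\ell_2$. The contraction principle now gives $x=\Pi x$ with
\[ \Pi F(x)=0,\qquad\|x\|_\infty\leq C\|g\|_\infty,\qquad\|x\|_2\leq C\|g\|_2. \]

So $F(x)$ is constant on each half, with values $1+o(1)$. Adding $s$ to $x$ on one half and $-s$ on the other leaves $S$ unchanged. For a suitable $s=o(1)$, the resulting $x'$ satisfies $F(x')=\gamma$ for a scalar $\gamma\to1$. Put
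\[ \Gamma=\gamma^{-1}e^{-x'}(|S|+S)e^{-x'},\qquad p_i=e^{2x'_i},\qquad e^{x'}=\diag(\Lambda_1,\Lambda_2). \]
Then $\Gamma$ is positive, with unit diagonal and upper right block $T/\gamma$, so that $\gamma_2(T)\leq\gamma$. Taking the traces of the two diagonal blocks of $|S|$ gives $\|\Lambda_1T\Lambda_2\|_1=\gamma\|\Lambda_1\|_2^2=\gamma\|\Lambda_2\|_2^2$. Vectors in the positive spectral subspace of $S$ have the same norm on the two halves. These two facts give \eqref{eq:balance}.

For every factorization $T=XY$ we have $\|\Lambda_1T\Lambda_2\|_1\leq\|\Lambda_1X\|_2\|Y\Lambda_2\|_2$, whence $\gamma\leq\gamma_2(T)$. Taking $X=U\sqrt\Sigma$ and $Y=\sqrt\Sigma V^\top$ shows that $\gamma^2$ is at most the product, over the two halves, of $\sum e^{2x_i}(1+g_i)/\sum e^{2x_i}$. As $\av(g)=0$, each factor is at most $1+C\|x\|_2\|g\|_2/n$.
\end{proof}

\section{Exact decomposition of the optimal Gram matrix}\label{sec:upper}

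This section is devoted to the following deterministic statement.

\begin{theorem}\label{th:det}
Let $d\geq3$, and consider a regular sequence with $\liminf\erk(T)/n>2/d$. For large $n$, the matrix $\Gamma$ is a convex combination of Gram matrices of unit vectors in $\R^d$.
\end{theorem}

We keep these hypotheses throughout the section. Put $R=\Gamma^{1/2}$ and let $w_1,\dots,w_N$ be its columns. They are unit vectors, $\sum_iw_iw_i^\top=\Gamma$ is bounded, and by (R2)
\begin{equation}\label{eq:coherence}
\max_{i\neq j}|\langle w_i,w_j\rangle|\longrightarrow0.
\end{equation}
We look for configurations of the form $z=R\zeta$, with $\zeta\in\R^N\otimes\R^d$. Set
\[ \rho=(\tr R)^2,\qquad a=\frac R{\sqrt\rho}-1,\qquad\nu=\tr(a^2)=\frac1\rho-1,\qquad a_2=a^2-\nu,\qquad\beta=\frac1{d-1}. \]
It is enough to prove the theorem along subsequences on which $\rho$ converges. Then $a$ and $a_2$ are spectral letters, up to $o(1)$ in norm. Since $\rho=\erk(T)/2n+o(1)$, our hypothesis reads $\lim\nu\beta<1$.

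\subsection{Tangent covariances}

For a configuration $z$, define the block diagonal matrix $b=b(z)$ by $b_i=\beta(1-d\hat z_i\hat z_i^\top)$. Thus $1+b_i$ is a positive multiple of the projection onto $\hat z_i^\perp$, and
\[ \Tr b_i=0,\qquad b_i\hat z_i=-\hat z_i,\qquad b^2=\beta+(\beta-1)b. \]
Call $v\in\R^N\otimes\R^d$ \emph{tangent} at $z$ if $\langle\hat z_i,(Rv)_i\rangle=0$ for all $i$. Below, $O(\eta)$ denotes a matrix of norm at most $C\eta$.

\begin{lemma}\label{lem:cov}
There are $c_0,C>0$ such that the following holds for large $n$. Let $z\in\R^N\otimes\R^d$ satisfy $\|\av(b)\|\leq c_0$. Let $y$ be symmetric and block diagonal, with $y_i\hat z_i=0$ and $\|y\|\leq c_0$. There is a positive operator $\Theta(z,y)$ of norm at most $C$, measurable in $(z,y)$, whose range consists of tangent vectors, and such that, uniformly in $(z,y)$,
\begin{equation}\label{eq:diag}
\Delta(R\Theta R)\approx1+b+\rho y+O(\eta),\qquad\eta=\|\av(b)\|+\|\av(y)\|.
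\end{equation}
Set $\Theta=0$ when $\|\av(b)\|>c_0$. If $(z,y)$ is random and $b,y$ are diffuse, then
\begin{equation}\label{eq:mean}
\E\tr_d\Theta\approx1+\E\tr_dy.
\end{equation}
\end{lemma}

\begin{proof}
Put $b_0=b-\av(b)$ and $y_0=y-\av(y)$. We have $\|\av(b_0^2)\|\leq\beta+c_0$. So, for small $c_0$, Lemma \ref{lem:words}(a) shows that $\|(b_0a)^l\|_e$ decays geometrically. Fix $l$ for which it is below $1/4$, and decrease $c_0$ so that $\|(ba)^l\|_e<1/2$. Since $1-(ba)^l=(1-ba)\sum_{j<l}(ba)^j$, only boundedly many singular values of $1-ba$ lie below some constant $c>0$. Let $G$ be the pseudo-inverse of $1-ba$ with these singular values discarded. Then $G$ is bounded, and $(1-ba)G$ and $G(1-ba)$ are orthogonal projections of bounded corank. If $G_0$ is defined in the same way from $b_0$, then
\[ G-G_0\approx G(b-b_0)aG_0=O(\eta),\qquad G_0\approx\sum_{l\geq0}(b_0a)^l, \]
the series converging for $\|\cdot\|_e$.

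For small $c_0$, the matrix $\Omega=(1-\nu\beta)(1+b)+y$ is positive, and $\Omega_i\hat z_i=0$. Let $P$ project onto the space of vectors $v$ for which $\Omega^{1/2}v$ is in the range of $(1-ba)G$. It has bounded corank. Define
\[ \Theta=G\Omega^{1/2}P\Omega^{1/2}G^\top\approx G\Omega G^\top. \]
If $v$ is in the range of $\Theta$, then $(1-ba)v$ is in the range of $\Omega$. Hence
\[ \langle\hat z_i,((1+a)v)_i\rangle=\langle\hat z_i,((1-ba)v)_i\rangle=0, \]
so $v$ is tangent.

Multiply $G-1\approx Gba$ by its transpose and use $ba^2b=ba_2b+\nu\beta+\nu(\beta-1)b$. This gives
\[ (1-\nu\beta)\,G(1+b)G^\top\approx G+G^\top-1+G\big(ba_2b+(1-\nu)b\big)G^\top. \]
Consequently
\begin{equation}\label{eq:series}
\Theta\approx1+\sum_{l\geq1}\big((b_0a)^l+(ab_0)^l\big)+\sum_{l,l'\geq0}(b_0a)^l\big(b_0a_2b_0+(1-\nu)b_0+y_0\big)(ab_0)^{l'}+O(\eta).
\end{equation}
The words with exactly one diagonal letter are $b_0a$, $ab_0$, $b_0$ and $y_0$. The first three have zero partial trace. So Lemma \ref{lem:words}(b) gives \eqref{eq:mean}, diffuseness ensuring that $\E\eta\to0$.

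Next, multiply \eqref{eq:series} by $1+a$ on both sides and substitute $a^2=a_2+\nu$. The terms without a spectral letter add up to
\[ 1+\nu+2\nu b_0+(1-\nu)b_0+y_0=\rho^{-1}(1+b_0)+y_0. \]
All other terms are words covered by Lemma \ref{lem:words}(c), and \eqref{eq:diag} follows.
\end{proof}

\subsection{From nearly equal lengths to equal lengths}

For a positive $N\times N$ matrix $B$, write $\|\zeta\|_B^2=\langle B,\zeta\zeta^\top\rangle$.

\begin{proposition}\label{prop:retract}
There are $C,\epsilon_0>0$ such that the following holds for $0<\epsilon\leq\epsilon_0$ and large $n$. Let $B\geq1/N$ with $\Tr B\leq3$, and let $t\in[1,2]$. Suppose that $z^0=R\zeta^0$ satisfies
\[ \max_i\big||z_i^0|^2-t\big|\leq\epsilon\qquad\text{and}\qquad\|\av(b(z^0))\|\leq\epsilon. \]
Then there is $\zeta$ with $\|\zeta-\zeta^0\|_B^2\leq C\epsilon$ such that all rows of $R\zeta$ have the same non-zero length.
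\end{proposition}

\begin{proof}
For $z=R\zeta$, put $\omega_i=|z_i|^2-\frac1N\sum_j|z_j|^2$. Let $p$ be an even integer with $N^{1/p}\leq2$, and let $\zeta$ minimize
\[ \|\zeta-\zeta^0\|_B^2+L\|\omega\|_p. \]
The constant $L\geq1$ will be chosen first, and $\epsilon_0$ afterwards. The value at $\zeta^0$ is at most $4L\epsilon$. So $\|\zeta-\zeta^0\|_B^2\leq4L\epsilon$, $\|\omega\|_\infty\leq4\epsilon$ and $\frac1N\sum_i|z_i-z_i^0|^2\leq CL\epsilon$. In particular $1/2\leq|z_i|\leq2$ and $\|\av(b(z))\|\leq C\sqrt{L\epsilon}$. It remains to show that $\omega=0$.

Suppose not. Let $\mu$ be the gradient of $\|\cdot\|_p$ at $\omega$, minus the mean of its coordinates, and put $\varphi=-\omega/\|\omega\|_p$. Then
\[ \textstyle\sum_i\mu_i=0,\qquad\|\mu\|_1\leq4,\qquad\langle\mu,\varphi\rangle=-1. \]
The first order condition in the direction $v=w_i\otimes\hat z_i$ is
\[ \langle\zeta-\zeta^0,Bv\rangle+L\sum_j\mu_j\langle w_i,w_j\rangle\langle z_j,\hat z_i\rangle=0. \]
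By \eqref{eq:coherence}, it implies $\|\mu\|_\infty\leq C\sqrt\epsilon+o(1)$, and hence $\|\mu\|_2\leq C\epsilon^{1/4}+o(1)$. If $v$ is tangent at $z$, then $|z_i+s(Rv)_i|^2=|z_i|^2+s^2|(Rv)_i|^2$, so the second order condition is
\begin{equation}\label{eq:second}
\|v\|_B^2+L\sum_i\mu_i|(Rv)_i|^2\geq0.
\end{equation}

We now construct a tangent covariance which violates \eqref{eq:second} on average. By \eqref{eq:balance} and $\sum_i\omega_i=0$, we have $\|\av(\varphi)\|=o(1)$. Let $\pi_i=1-\hat z_i\hat z_i^\top$. On the space $\mathcal S$ of traceless symmetric $d\times d$ matrices, the map $\Pi_i(m)=\pi_im\pi_i-\beta\Tr(\pi_im)\pi_i$ is an orthogonal projection. We claim that the mean of the $\Pi_i$ over either half has a bounded inverse.

Indeed, $\Pi_i(m)=0$ means that the quadratic form $m$ is scalar on $\hat z_i^\perp$. For $m\in\mathcal S\setminus\{0\}$ there are at most two such hyperplanes: the scalars agree because $d\geq3$, and a non-zero quadratic form has at most two linear factors. A probability measure on the sphere whose second moment matrix is at least $1/2d$ is not carried by two lines. The set of such measures is compact, and it contains the empirical law of the $\hat z_i$ on each half. The claim follows.

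We can therefore choose a bounded $m\in\mathcal S$ on each half so that
\[ y_i=c_1\big(\beta\varphi_i\pi_i+\Pi_i(m)\big) \]
has a scalar mean on that half. Here $c_1>0$ is a constant ensuring $\|y\|\leq c_0$. We have $y_i\hat z_i=0$ and $\Tr y_i=c_1\varphi_i$, hence $\|\av(y)\|=o(1)$. Average \eqref{eq:second} over a Gaussian vector of covariance $\Theta(z,y)$. By \eqref{eq:diag},
\[ 0\leq C+L\big(-\rho c_1+\langle\mu,e'+e''\rangle\big), \]
where $\|e'\|_\infty\leq\rho c_1/16+C\sqrt{L\epsilon}+o(1)$ and $\|e''\|_2\leq K$, with $C,K$ independent of $L$ and $\epsilon$. Choose $L$ large. For $\epsilon_0$ small and $n$ large, the bracket is at most $-\rho c_1/2$, which is a contradiction.
\end{proof}

\subsection{A martingale with nearly prescribed covariance}

The martingale will start from a bounded substitute for a Gaussian vector.

\begin{lemma}\label{lem:start}
Let $Y$ be a symmetric $N\times N$ matrix with $\|Y\|\leq1/2$, and let $M\geq2$. There is a random $\xi\in\R^N\otimes\R^d$ with
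\[ \max_i|(R\xi)_i|\leq M\qquad\text{and}\qquad\|\E\xi\xi^\top-1-Y\|\leq Ce^{-cM^2}. \]
Its law is log-concave and $O(d)$-invariant, with Poincar\'e constant at most $1$.
\end{lemma}

\begin{proof}
Put $v(t)=t_+^3/(1-t)$ for $t<1$ and $v(t)=\infty$ otherwise, and $V(x)=v(|x|-M+1)$ on $\R^d$. Give $\xi$ a density proportional to $e^{-\Psi}$, where
\[ \Psi(\xi)=\frac d2\langle\xi,(1+Y)^{-1}\xi\rangle+\sum_iV((R\xi)_i). \]
The Brascamp--Lieb inequality \cite{BL} gives the Poincar\'e inequality, and bounds the covariance from above by $(1+Y)/d$. The Cram\'er--Rao inequality bounds it from below by $(\E\nabla^2\Psi)^{-1}$, and
\[ \E\nabla^2\Psi\leq d(1+Y)^{-1}+\max_i\E\|\nabla^2V((R\xi)_i)\|\;\Gamma. \]
The density of $(R\xi)_i$ is proportional to $e^{-V}\phi\chi$. Here $\phi$ is a centered isotropic Gaussian density with variance between $1/2d$ and $3/2d$. The factor $\chi$ is rotation invariant, and log-concave by Pr\'ekopa's theorem, hence radially non-increasing. Since $V=0$ for $|x|\leq M-1$,
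\[ \E\|\nabla^2V((R\xi)_i)\|\leq\frac{\int\|\nabla^2V\|e^{-V}\phi}{\int_{|x|\leq M-1}\phi}\leq Ce^{-cM^2}.\qedhere \]
\end{proof}

\begin{proposition}\label{prop:process}
Let $Y$ be a sequence of symmetric matrices with $\|Y\|\leq1/2$ and $w_i^\top Yw_i=0$ for all $i$. For every small enough $\delta>0$, there are a random $\zeta\in\R^N\otimes\R^d$ and a constant $K$ such that the following hold, with $C$ independent of $\delta$.
\begin{itemize}
\item[(a)] $\|\E\zeta\zeta^\top-(1+\delta+\delta Y)\|_e\leq\delta^6$, and $\E|\zeta^\top v|^4\leq C$ for all unit vectors $v\in\R^N$.
\item[(b)] With high probability, $z=R\zeta$ satisfies $\|\av(b(z))\|\leq C\delta^6$, $\max_i|z_i|\leq K$, and $\big||z_i|^2-1-\delta\big|\leq C\delta^6$ for all but at most $K$ indices $i$.
\end{itemize}
\end{proposition}

\begin{proof}
We construct a martingale $\zeta(t)$, $0\leq t\leq1$, and take $\zeta=\zeta(1)$. Let $\zeta(0)=\sqrt\delta\,\xi$, where $\xi$ is given by Lemma \ref{lem:start} with $M=\delta^{-1/4}$. For small $\delta$, the matrix $\E\zeta(0)\zeta(0)^\top$ is within $\delta^6$ of $\delta(1+Y)$ in norm. Write $z(t)=R\zeta(t)$, and set
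\[ x_i(t)=z_i(t)+\delta^6\hat z_i(0),\qquad s_i=1+\E|z_i(0)|^2-|z_i(0)|^2,\qquad\ell_i(t)=|x_i(0)|^2+s_it. \]
The shift keeps the starting rows away from $0$, and the speeds $s_i$ compensate for their unequal lengths. We have
\[ |s_i-1|\leq\sqrt\delta,\qquad\delta^{12}\leq\ell_i(t)\leq2,\qquad\ell_i(1)=1+\delta+O(\delta^6). \]
Let $\underline t$ be the largest multiple of $N^{-10}$ not exceeding $t$. With $\mathsf B$ an independent Brownian motion, put
\[ b(t)=b(x(\underline t)),\qquad y_i(t)=\frac{s_i-1}\rho(1+b_i(t)),\qquad\mathrm d\zeta=\Big(\frac1d\Theta(x(\underline t),y(t))\Big)^{1/2}\mathrm d\mathsf B. \]
Let $\eta(t)=\|\av(b(t))\|+\|\av(y(t))\|$. Let $t_*$ be the first time at which $\|\av(b(t))\|>c_0$, or $1$ if there is none. For $t<t_*$, \eqref{eq:diag} says that the diagonal blocks of $R\Theta R$ are $s_i(1+b_i)+e_i$, where
\begin{equation}\label{eq:err}
e\approx O(\eta(t)),\qquad\text{and so}\qquad\frac1N\sum_i\|e_i\|\leq C\eta(t)+o(1).
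\end{equation}

\emph{Evolution of lengths and directions.} For $t\leq t_*$, It\^o's formula gives
\[ x_i(t)x_i(t)^\top=x_i(0)x_i(0)^\top+\frac1d\int_0^t\big(s_i(1+b_i)+e_i\big)+m_i(t), \]
where $m_i(t)=\int_0^t(x_i\,\mathrm dx_i^\top+\mathrm dx_i\,x_i^\top)$. By tangency, $\Tr m_i(t)=2\int_0^t\langle x_i(u)-x_i(\underline u),\mathrm dx_i(u)\rangle$, which has variance $O(N^{-10})$. With high probability, this trace and the change of $x_ix_i^\top$ between $\underline t$ and $t$ are thus $o(1)$, uniformly in $i$ and $t$. Taking the trace and the traceless part, we find
\begin{gather}
|x_i(t)|^2=\ell_i(t)+\frac1d\int_0^t\Tr e_i+o(1),\label{eq:length}\\
\ell_i(t)b_i(t)+\beta s_i\int_0^tb_i=\ell_i(0)b_i(0)-\beta d\,m_i(t)+O\Big(\int_0^t\|e_i\|\Big)+o(1).\notag
\end{gather}
The second equation is linear in $b_i$. The integrating factor $\ell_i^\beta$ turns it into
\begin{equation}\label{eq:direction}
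\ell_i(t)^{1+\beta}b_i(t)=\ell_i(0)^{1+\beta}b_i(0)-\beta d\int_0^t\ell_i^\beta\,\mathrm dm_i+O\Big(\int_0^t\|e_i\|\Big)+o(1).
\end{equation}

\emph{Diffuseness.} Fix $\psi\in[-1,1]^N$. Multiply \eqref{eq:direction} by $\psi_i\ell_i(t)^{-1-\beta}$, or by $\psi_i(s_i-1)\ell_i(t)^{-1-\beta}$, and average over $i$. These weights are bounded smooth functions of $|z_i(0)|$. Consider the first two terms on the right.

The first has mean zero by $O(d)$-invariance. By the Poincar\'e inequality, its variance is at most $C_\delta N^{-2}\sum_i\E|z_i(0)|^{-2}\leq C_\delta/N$. Here we use $d\geq3$ and the fact that $z_i(0)$, being log-concave with covariance of order $\delta$, has density at most $C_\delta$. The second term is a stochastic integral of variance at most $C_\delta/N$, since $\Theta$ is bounded. The weights are Lipschitz in $t$, uniformly in $i$ and $n$. By Doob's inequality and a finite grid of weights, both terms therefore tend to $0$ in probability, uniformly in $t$. Also $\frac1N\sum_i\psi_i(s_i-1)\to0$, again by the Poincar\'e inequality.

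With \eqref{eq:err}, we obtain for all $t\leq t_*$
\[ \Big\|\frac1N\sum_i\psi_ib_i(t)\Big\|+\Big\|\frac1N\sum_i\psi_iy_i(t)\Big\|\leq Z_\psi+C_\delta\int_0^t\eta, \]
where $Z_\psi\to0$ in probability, at a rate independent of $\psi$. Taking for $\psi$ the indicators of the halves, Gronwall's lemma gives $\sup_{t\leq t_*}\eta(t)\to0$ in probability. So with high probability the process is never stopped. Returning to general $\psi$, we see that $b(t)$ and $y(t)$ are diffuse, uniformly in $t$.

\emph{Conclusion.} Since $\E s_i=1$, \eqref{eq:mean} gives
\[ \E\zeta\zeta^\top-\E\zeta(0)\zeta(0)^\top=\int_0^1\E\tr_d\Theta\approx1. \]
The fourth moment bound follows from log-concavity and the Burkholder--Davis--Gundy inequality. This proves (a). By \eqref{eq:err} and \eqref{eq:length}, with high probability $(|x_i(1)|^2-1-\delta)_i$ is the sum of a vector of $\ell_\infty$ norm at most $C\delta^6$ and a vector of bounded $\ell_2$ norm. As $|x_i(1)-z_i(1)|=\delta^6$ and $\eta(1)\to0$, (b) follows.
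\end{proof}

\subsection{Ruling out a separating functional}

Proposition \ref{prop:process} leaves errors of bounded Hilbert--Schmidt norm. A functional of bounded trace norm can detect these only through boundedly many directions, which the next lemma isolates. We write $P^\perp=1-P$.

\begin{lemma}\label{lem:profile}
Let $A$ be a sequence of symmetric $N\times N$ matrices with $\|A\|_1\leq2$, and let $\eta>0$. Along a subsequence, there are index sets $J$ and orthogonal projections $P$, of bounded size and rank, such that $Pw_i=w_i$ for $i\in J$ and
\[ \max_{i\notin J}|Pw_i|\to0,\qquad\|AP^\perp\|\leq\eta,\qquad\|PAP^\perp\|_1\leq\eta. \]
\end{lemma}

\begin{proof}
We may assume that the $l$th largest singular value of $A$ converges, for each $l$. The limits are summable, so those with $l>q$ add up to less than $\eta/4$ for some $q$. Write $A=A_1+A_2$, where $A_1$ retains the $q$ eigenvalues of largest modulus, with unit eigenvectors $v_1,\dots,v_q$. For any projections $P$ of bounded rank, both $\|A_2\|$ and $\|PA_2\|_1$ are eventually at most $\eta/2$.

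Within this proof, order the $w_i$ by decreasing value of $\sum_l\langle v_l,w_i\rangle^2$. This value is then at most $Cq/i$. We may assume that $\langle v_l,w_i\rangle\to c_{li}$ for all $l,i$, and then $\sum_ic_{li}^2\leq C$. By \eqref{eq:coherence}, if $j_n\to\infty$ slowly enough, the vectors $v_l'=v_l-\sum_{i\leq j_n}c_{li}w_i$ satisfy $\max_i|\langle v_l',w_i\rangle|\to0$.

Fix $j$ such that $|\sum_{j<i\leq j_n}c_{li}w_i|\leq\eta/8$ for all $l$ and $n$, and let $J=\{1,\dots,j\}$. Let $P$ project onto the span of the $w_i$, $i\in J$, and of the left singular vectors of $(v_1',\dots,v_q')$ with singular value at least $\eta/8$. These singular vectors have scalar product $o(1)$ with every $w_i$, so $\max_{i\notin J}|Pw_i|\to0$. Finally $|P^\perp v_l|\leq\eta/4$, so that $\|A_1P^\perp\|_1\leq\eta/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:det}]
Suppose that the conclusion fails along a subsequence. Let $\mathcal V$ be the set of those $\zeta$ for which $R\zeta$ has unit rows, and let $\mathcal L$ be the span of the $w_iw_i^\top$. There is a symmetric $A\notin\mathcal L$ with $\langle A,\zeta\zeta^\top\rangle\leq\Tr A$ on $\mathcal V$. This is vacuous if $\mathcal V$ is empty. Otherwise take $A=RA_0R$, where $A_0$ strictly separates $\Gamma$ from the compact set $\{R\zeta\zeta^\top R:\zeta\in\mathcal V\}$.

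The inequality is unaffected by adding an element of $\mathcal L$ to $A$. We may thus assume that $\|A\|_1=1$ and that this is the trace norm distance from $A$ to $\mathcal L$. By duality, there is a symmetric $Y\perp\mathcal L$ with $\|Y\|\leq1/2$ and $\langle A,Y\rangle=1/2$. Subtract $(\tr A)\Gamma\in\mathcal L$ from $A$. Now $\Tr A=0$, $\|A\|_1\leq2$, $\langle A,Y\rangle=1/2$, and
\begin{equation}\label{eq:sep}
\langle A,\zeta\zeta^\top\rangle\leq0\quad\text{whenever all rows of $R\zeta$ have the same non-zero length.}
\end{equation}

Fix a small $\delta$, put $X=1+\delta+\delta Y$, and take $\zeta$ from Proposition \ref{prop:process}. Note that $\langle A,X\rangle=\delta/2$. Then fix $\eta\in(0,1)$, small in terms of $\delta$, and take $J,P$ from Lemma \ref{lem:profile}. Below, $C$ depends on neither $\delta$ nor $\eta$, and $K$ does not depend on $\eta$.

\emph{Resampling on the range of $P$.} By \eqref{eq:coherence}, this range has an orthonormal basis $(f_i)$, indexed by a set containing $J$, with $|f_i-w_i|\to0$ for $i\in J$. Let $Z$ be the matrix $\frac\delta{1+\delta}(f_i^\top Yf_j)$, with its diagonal entries in $J$, which are $o(1)$, replaced by $0$. Let $\Lambda$ be diagonal, equal to $\sqrt{\pi/2}$ on $J$ and to $1$ elsewhere. Take a Gaussian vector of covariance $1+\Lambda Z\Lambda$, and obtain $g$ by replacing its coordinates in $J$ by their signs.

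The covariance of $g$ is $1+Z$, except that the off-diagonal entries in $J\times J$ are $\frac2\pi\arcsin(\frac\pi2Z_{ij})$. The operator norm is submultiplicative for entrywise products, so this covariance is $1+Z+O(\delta^3)$. With $g$ independent of $\zeta$ and $e_1\in\R^d$ a unit vector, put
\[ \zeta'=P^\perp\zeta+\sqrt{1+\delta}\sum_ig_if_i\otimes e_1. \]
We have $\|P^\perp AP^\perp\|_2\leq\sqrt{2\eta}$ and $\|PAP^\perp\|_1\leq\eta$. So Proposition \ref{prop:process}(a) gives
\begin{equation}\label{eq:gain}
\E\langle A,\zeta'\zeta'^\top\rangle\geq\delta/2-C\delta^3-K\sqrt\eta-o(1).
\end{equation}

\emph{Moving to an exact configuration.} Let $z=R\zeta$ and $z'=R\zeta'$. The difference $\zeta'-\zeta$ has columns in the range of $P$ and is bounded in probability. So, with high probability, $z_i'=z_i+o(1)$ uniformly over $i\notin J$, while $|z_i'|^2=1+\delta+o(1)$ for $i\in J$. Let $F$ be the set of exceptional indices of Proposition \ref{prop:process}(b) which lie outside $J$, and put
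\[ \zeta^0=\zeta'+\sum_{i\in F}w_i\otimes\big(\sqrt{1+\delta}\,\hat z_i'-z_i'\big),\qquad B=|A|+\frac1N. \]
For $i\notin J$ we have $w_i^\top Bw_i\leq|Aw_i|+1/N\leq\eta+o(1)$. Hence $\|\zeta^0-\zeta'\|_B\leq K\sqrt\eta$ with high probability. We choose $\eta$ so that $K\sqrt\eta\leq\delta^3$, here and in \eqref{eq:gain}.

By \eqref{eq:coherence}, with high probability $\zeta^0$ satisfies the hypotheses of Proposition \ref{prop:retract}, with $t=1+\delta$ and $\epsilon=C\delta^6$. So $\zeta'$ is within $C\delta^3$, for $\|\cdot\|_B$, of a point to which \eqref{eq:sep} applies. Thus, with high probability,
\[ \langle A,\zeta'\zeta'^\top\rangle\leq C\delta^3(1+\|\zeta'\|_B). \]
Since $\E\|\zeta'\|_B^2\leq C$, and $\E\|\zeta'\|_B^4$ is bounded in $n$, we get $\E\langle A,\zeta'\zeta'^\top\rangle\leq C\delta^3+o(1)$. For small $\delta$, this contradicts \eqref{eq:gain}.
\end{proof}

\section{Lower bound on the local dimension}

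In this section we prove Theorem \ref{th:lower}. We fix $k\geq0$ and $D<2^{k+1}$.

\subsection{Manifolds of observables}

The observables behind \eqref{eq:tsi} form a sphere, of codimension $1$ in a space of dimension $2k+1$. No family of observables in dimension $D$ has a better ratio.

\begin{lemma}\label{lem:clifford}
Let $L$ be an $l$-dimensional real space of Hermitian matrices of size at most $D$. If a non-empty smooth submanifold of $L$ of codimension $q$ consists of matrices with $A^2=1$, then $l\leq(2k+1)q$.
\end{lemma}

\begin{proof}
Suppose that $l>(2k+1)q$. Let $L_1$ be the tangent space at a point $A$, so that $\dim L_1>2kq$. Write $\{X,Y\}=XY+YX$. Differentiating $A^2=1$ once gives $\{A,L_1\}=0$, so the space $\{A,L\}$ has dimension at most $q$. Differentiating twice gives $\{B,B'\}\in\{A,L\}$ for all $B,B'\in L_1$.

Choose inductively $B_j$ of maximal rank in $L_j$, and put $L_{j+1}=\{B\in L_j:\{B,B_j\}=0\}$. The dimension drops by at most $q$ at each step, so $B_{2k+1}\neq0$. Each $B\in L_{j+1}$ preserves $\ker B_j$ and its orthogonal complement. It vanishes on $\ker B_j$, since otherwise $B_j+tB$ would have larger rank than $B_j$ for small $t\neq0$.

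The range of $B_{2k+1}$ is therefore a non-zero space on which $A,B_1,\dots,B_{2k+1}$ act as $2k+2$ invertible anticommuting operators. As $2k+2$ is even, their $4^{k+1}$ ordered products have distinct sign patterns under conjugation by these operators. So the products are linearly independent, and $D^2\geq4^{k+1}$. This is a contradiction.
\end{proof}

View $\C^D\otimes\C^D$ as a real Euclidean space. For a unit vector $\psi$, let $\mathcal X_\psi$ and $\mathcal Y_\psi$ be the compact semialgebraic sets of vectors $(A\otimes1)\psi$ and $(1\otimes A)\psi$, respectively, with $A$ Hermitian and $A^2=1$.

\begin{lemma}\label{lem:dim}
If a real subspace $L$ of dimension $l\geq1$ is spanned by each of $\mathcal X_\psi\cap L$ and $\mathcal Y_\psi\cap L$, then both sets have dimension at most $l-l/(2k+1)$.
\end{lemma}

\begin{proof}
Each $v\in L$ can be written $(A\otimes1)\psi=(1\otimes B)\psi$ with $A,B$ Hermitian. Let $\varrho$ be the first marginal of $\psi$. Then $A\varrho=\Tr_2\big((1\otimes B)|\psi\rangle\langle\psi|\big)$ is Hermitian, so $A$ commutes with $\varrho$. The restriction of $A$ to the support of $\varrho$ is determined by $v$, and depends on it linearly and injectively. It squares to $1$ when $v\in\mathcal X_\psi$. Apply Lemma \ref{lem:clifford} to a smooth stratum of maximal dimension. The same argument applies to $\mathcal Y_\psi$.
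\end{proof}

\subsection{A random partial isometry is a dimension witness}

\begin{proposition}\label{prop:witness}
Let $0<\alpha\leq1$ with $\alpha<2/(2k+1)$, and let $m=\lfloor\alpha n\rfloor$. Let $U,V$ be independent uniformly distributed $n\times m$ isometries. There is $c>0$ such that, with high probability, $\langle UV^\top,\tau\rangle\leq(1-c)n$ for all $\tau\in\cQ_D$.
\end{proposition}

\begin{proof}
Let $\xi$ be a real $m\times2D^2$ matrix. Call $(\psi,\xi)$ \emph{$\epsilon$-good} if the rows of $U\xi$ are at root mean square distance at most $\epsilon$ from $\mathcal X_\psi$, and likewise for $V\xi$ and $\mathcal Y_\psi$. Given a strategy \eqref{eq:strategy}, let $x$ and $y$ have rows $(A_i\otimes1)\psi$ and $(1\otimes B_j)\psi$, and put $\xi=(U^\top x+V^\top y)/2$. Then
\[ \|x-U\xi\|_2^2+\|y-V\xi\|_2^2=2n-2\|\xi\|_2^2\leq2n-2\langle UV^\top,\tau\rangle. \]
It is thus enough to show that, for some $\epsilon>0$, with high probability there is no $\epsilon$-good pair.

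Write $\xi=\sqrt n\,OS$, with $O$ an isometry and $S\geq0$. For a good pair with $\epsilon\leq1/2$, we have $1/2\leq\|S\|_2\leq2$. Changing $(\psi,S)$ to $(\psi',S')$ changes the two distances by at most $|\psi-\psi'|+\|S-S'\|_2$. By compactness, we may therefore fix $(\psi,S)$ and let $\epsilon$ depend on it.

Let $L$ be the range of $S$, of dimension $l$. The rows of $U\xi$ and of $V\xi$ lie in $L$ and have second moment matrix $S^2$. We may assume that $\mathcal X_\psi$ and $\mathcal Y_\psi$ meet $L$, since otherwise there is no good pair for small $\epsilon$. For every $t>0$, compactness gives
\[ \operatorname{dist}(v,\mathcal X_\psi\cap L)\leq t/2+C_t\operatorname{dist}(v,\mathcal X_\psi)\qquad(v\in L), \]
and similarly for $\mathcal Y_\psi$. For small $\epsilon$, the rows are thus at root mean square distance at most $t$ from $\mathcal X_\psi\cap L$ and $\mathcal Y_\psi\cap L$. For small $t$, this is impossible unless both sets span $L$, which we now assume.

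A compact semialgebraic set of dimension $s$ has a $t$-net with at most $Ct^{-s}$ points \cite{YC}. By Lemma \ref{lem:dim}, our two sets have $t$-nets with at most $Ct^{l/(2k+1)-l}$ points. The matrices $\xi$ with $\xi^\top\xi=nS^2$ have a $t\sqrt n$-net with at most $(C/t)^{lm}$ points. For fixed $\xi$, the probability that $U\xi$ is within $3t\sqrt n$ of a given matrix is at most $(Ct)^{l(n-l)}$. Indeed, it is determined by a uniform orthonormal $l$-frame, whose vectors are successively uniform on spheres of dimension at least $n-l$. The same holds independently for $V\xi$. So a good pair exists with probability at most
\[ (C/t)^{lm}\Big[\big(Ct^{l/(2k+1)-l}\big)^n(Ct)^{l(n-l)}\Big]^2\leq C_1^n\,t^{\,l\left(\frac{2n}{2k+1}-m-2l\right)}, \]
where $C_1$ does not depend on $t$. For small $t$, this tends to $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
We may assume that $\alpha\leq1$. Write $T=U\Sigma V^\top$, with $U,V$ as in Proposition \ref{prop:witness} and $\Sigma$ of size $m$. By \eqref{eq:glpv}, $\langle UV^\top,T/\gamma_2(T)\rangle=(1-o(1))n$ with high probability. On $(1+c)\cQ_D$, the same functional is at most $(1-c^2)n$.
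\end{proof}

\section{Consequences}

\subsection{Entanglement needed for a random bi-orthogonally invariant correlation}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Normalize $\|T\|_1=n$ and condition on $\Sigma$. It is enough to treat an arbitrary deterministic sequence $\Sigma$ with $\|\Sigma\|\leq r$ and $\erk(\Sigma)\geq\alpha n$. By Lemma \ref{lem:regular}, the sequence $T$ is almost surely regular. Theorem \ref{th:det} with $d=2k+1$, together with \eqref{eq:tsi}, shows that almost surely $T/\gamma_2(T)\in\cE_k$ for large $n$.

A Gaussian matrix is flat. By the quarter circle law, $\erk(T)/n$ tends in probability to $\frac3\pi\mathrm B(\frac34,\frac32)^2=0.877\ldots>2/3$, where $\mathrm B$ is the Beta function.
\end{proof}

Corollary \ref{cor:stairs} follows from Theorem \ref{th:upper} for $k$ and Theorem \ref{th:lower} for $k-1$, because there both the rank and the effective rank equal $m$.

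Note that $\erk(T)\geq\|T\|_1/\|T\|$. So if an invariant $T$ is flat with constant $r$, which is the hypothesis of \cite{GLPV}, then any integer number $k>r-1/2$ of EPR pairs suffices with high probability. By Corollary \ref{cor:stairs}, this cannot be improved when $r$ is not a half-integer. For unequal singular values, we do not know the optimal number when the rank and the effective rank lie on opposite sides of a threshold.

\subsection{The uniform distribution on the quantum set}

This distribution is not bi-orthogonally invariant. We compare it with the uniform distribution on $\mathcal B=\{\tau:\|\tau\|_1\leq n\}$, which contains $\cQ$.

\begin{proof}[Proof of Theorem \ref{th:volume}]
Let $\P_{\mathcal B}$ and $\P_\cQ$ be the two uniform laws for $\tau$, and put $T=n\tau/\|\tau\|_1$.

\emph{Operator norm under $\P_{\mathcal B}$.} The matrix $T$ has the law of $nZ/\|Z\|_1$, where $Z$ has density proportional to $e^{-n\|Z\|_1}$. The variable $n\|Z\|_1$ has a Gamma distribution of parameter $n^2$, so $\|Z\|_1\geq n/2$ except with probability $e^{-cn^2}$. The singular values of $Z$ have joint density proportional to $\prod_{i<j}|s_i^2-s_j^2|\,e^{-n\sum s_i}$. Given the others, each has density proportional to $|p(s)|e^{-ns}$, with $p$ a polynomial of degree less than $2n$. Expanding $p$ in Legendre polynomials gives $|p(s)|\leq(Cs)^{2n}\int_0^1|p|$ for $s\geq1$. Hence $\P(\|Z\|>t)\leq ne^n\int_t^\infty(Cs)^{2n}e^{-ns}ds$ for $t\geq1$. So for every $L$ there is $r$ such that, for large $n$,
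\begin{equation}\label{eq:opnorm}
\P_{\mathcal B}(\|T\|>r)\leq e^{-Ln}.
\end{equation}

\emph{Comparison of the two laws.} By \eqref{eq:opnorm} and Lemma \ref{lem:regular}, under $\P_{\mathcal B}$ the sequence $T$ is almost surely regular, and $\|\Delta(|H|)-1\|_2$ is bounded in probability. By Proposition \ref{prop:gram}, $\gamma_2(T)\leq1+C/n$ with probability at least $1/2$. Integration in polar coordinates gives $\vol(\cQ)/\vol(\mathcal B)=\E_{\mathcal B}\,\gamma_2(T)^{-n^2}\geq e^{-Cn}$. Hence
\begin{equation}\label{eq:transfer}
\P_\cQ\leq e^{Cn}\,\P_{\mathcal B}.
\end{equation}

\emph{Regularity under $\P_\cQ$.} Since $L$ is arbitrary in \eqref{eq:opnorm} and in Lemma \ref{lem:regular}(b), properties (R1) and (R3) hold almost surely. Also $\P_\cQ(\|\tau\|_1\leq(1-\epsilon)n)\leq e^{Cn}(1-\epsilon)^{n^2}$, so $\|T-\tau\|\to0$ almost surely.

The set $\cQ$ is invariant under transposition and under signed permutations of rows and of columns. So the covariance of $\tau$ is scalar, equal to $\E\|\tau\|_2^2/n^2$. This is at most $C/n$, by \eqref{eq:opnorm}, \eqref{eq:transfer} and $\|\tau\|_2\leq n$. Klartag \cite{Kla} proved that a log-concave measure on $\R^q$, $q\geq2$, with identity covariance has Poincar\'e constant at most $C\log q$. A Poincar\'e inequality implies exponential concentration \cite{GM}. Thus a $1$-Lipschitz function of $\tau$ deviates by $\epsilon$ from its mean with probability at most $Ce^{-c\epsilon\sqrt{n/\log n}}$.

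Let $H_\tau$ be defined like $H$, with $\tau$ in place of $T$. For Lipschitz $f$, the entries of $f(H_\tau)-\tr f(H_\tau)$ are Lipschitz for $\|\cdot\|_2$, and they have mean zero by symmetry. A union bound and uniform approximation of $f$ show that (R2) holds almost surely.

\emph{One EPR pair suffices.} By \cite[Theorem 1.5 and Corollary 1.6]{KPT}, the empirical singular value distribution of $T$ under $\P_{\mathcal B}$ satisfies a large deviation principle with speed $n^2$. The rate function is good, and its unique minimizer has density
\[ \frac2{\pi^2}\log\frac{\pi+\sqrt{\pi^2-s^2}}s,\qquad0<s<\pi. \]
By \eqref{eq:transfer}, the empirical distribution converges to this law almost surely under $\P_\cQ$ as well. Hence
\[ \frac{\erk(T)}n\longrightarrow\frac4{9\pi}\mathrm B\Big(\frac34,\frac12\Big)^2=0.812\ldots>\frac23. \]
Theorem \ref{th:det} with $d=3$ gives $\tau/\gamma_2(\tau)\in\cE_1$ with high probability. As $\cE_1$ is convex and symmetric, $\tau\in\cE_1$ too.

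\emph{Entanglement is needed.} Under $\P_{\mathcal B}$, condition on $\Sigma$ with $\|\Sigma\|\leq r$. By \cite[Proposition 3.1]{GLPV}, with high probability the functional $UV^\top$ is at most $(\sqrt{15/16}+o(1))n\leq0.97n$ on $\cC$. It equals $n$ at $T$, and $\|UV^\top\|_2=\sqrt n$. So the Hilbert--Schmidt distance from $T$ to $\cC$ is at least $0.03\sqrt n$ with high probability. By Lemma \ref{lem:conc}, it is at least $0.02\sqrt n$ except with probability $Ce^{-cn^2}$. By \eqref{eq:opnorm} and \eqref{eq:transfer}, this lower bound holds with high probability under $\P_\cQ$. Since $\|T-\tau\|_2=o(\sqrt n)$, we conclude that $\tau\notin\cC$ with high probability.
\end{proof}

With shared randomness, every quantum correlation matrix can be simulated classically with two bits of communication \cite{RT}, and one bit does not always suffice \cite{VB}. One bit does suffice for projective measurements on an EPR pair \cite{TB}. Theorem \ref{th:volume} therefore settles the generic case.

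\begin{corollary}
Let $\tau$ be uniformly distributed in $\cQ$. With high probability, two classical observers with shared randomness can reproduce $\tau$ exactly with one bit of communication, and cannot do so without communication.
\end{corollary}

\end{document}
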